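# Fuzzy Arrovian aggregation of complete preferences under divisible transitivity laws: ultrafilters and utilitarian committees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the aggregation of complete fuzzy preferences in finite and infinite societies. Transitivity may be given by any symmetric, solvable and divisible law on triples of degrees. This covers every t-norm, the usual stochastic transitivities and the Bradley–Terry model.

We assume independence of irrelevant alternatives and the Pareto principle for strict and for weak preference. We prove that every such aggregation function ranks the alternatives, except at exact ties, by a lexicographic hierarchy of ultrafilters and utilitarian committees, and that every hierarchy occurs. In a finite society with at least two members, an anonymous function exists if and only if the law makes degrees correspond to utility differences.

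For t-norms there are no committees, and we determine all these functions, including the social degrees. Under the weak Pareto principle alone, this last description holds on the pairs where nobody is indifferent.

## 1 Introduction

Arrow's theorem [1] concerns individuals who report only rankings. Kirman and Sondermann [11] and Hansson [9] found the structure behind it: the decisive coalitions form an ultrafilter.

Fuzzy preferences let individuals also report how strongly they prefer one alternative to another. Whether this helps depends on the model, and in particular on what transitivity means for degrees. There are results for transitivity defined by a t-norm [2, 5, 6, 14] and for weak transitivity [15]. Many other transitivity conditions are in use [4, 7, 17], and some have been studied for particular voting rules [13]. At the other extreme, when intensities are assumed to be utility differences, Arrovian axioms lead to weighted utilitarianism [3, 10, 16].

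Our starting point is the work of Raventós-Pujol [14]. He observed that a complete $T$-transitive preference is a total preorder with a degree attached to each pair. He also raised the problem of classifying all the aggregation functions on such preferences, both qualitatively and quantitatively.

In this article we treat the transitivity condition as a variable. We allow any *law* in the sense of Definition 3.1, and we call a function *Arrovian* if it is independent and respects unanimous strict and unanimous weak preferences. We obtain three results.

First, in any society, every Arrovian function follows a *hierarchy*, and every hierarchy is followed by some Arrovian function (Theorems 4.7 and 4.8). The support for each of two alternatives receives a rank, which depends on who supports it and how strongly. The higher rank wins. Each nontrivial rank carries either an ultrafilter or a real additive function that weighs the two sides. Only exact ties in this weighing are left undetermined. No continuity of the aggregation function is assumed.

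Second, for finite societies with at least two members, we determine which laws allow trade-offs between individuals, which allow anonymity and which force a dictator (Theorem 4.9). In particular, the representation by utility differences, which is a hypothesis in the utilitarian theorems above, is necessary for anonymous aggregation. It is also fragile: admitting one further triple of degrees brings the dictator back (Corollary 4.10).

Third, for every t-norm and every society, we describe all Arrovian functions whose arguments and values are complete and $T$-transitive (Theorem 5.1). Under the weaker axioms of [14], the description holds wherever no individual is indifferent (Theorem 5.2). One ultrafilter is not always enough. As a consequence, the dictatorship theorem stated in [14] fails for the minimum and for the product (Example 5.4).

Section 2 fixes the model and Section 3 introduces the laws. Section 4 proves the general theorems and applies them to finite societies. Section 5 deals with t-norms. We close with conclusions and open questions.

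## 2 Preliminaries

Throughout, $X$ is a set of at least three alternatives and $N$ is a non-empty set of individuals.

**Definition 2.1.** A fuzzy preference $R:X\times X\to[0,1]$ is *complete* if $R(x,y)=1$ or $R(y,x)=1$ for all $x,y\in X$. Its *signed degree* is $\delta_R(x,y)=R(x,y)-R(y,x)$. We write $x\succsim_R y$ if $\delta_R(x,y)\ge0$, and $x\succ_R y$ if $\delta_R(x,y)>0$. The set of complete preferences for which $\succsim_R$ is transitive is denoted by $\mathcal{CP}$.

Since $R(x,y)=1-\max\{0,\delta_R(y,x)\}$, complete preferences correspond bijectively to antisymmetric functions $X\times X\to[-1,1]$. A preference is *crisp* if its values lie in $\{0,1\}$.

A triple of real numbers is *balanced* if it is $(0,0,0)$ or has both a positive and a negative entry. The *triple of $R$* at distinct $x,y,z$ is
$$(\delta_R(x,y),\delta_R(y,z),\delta_R(z,x)).$$
A complete $R$ belongs to $\mathcal{CP}$ exactly when all its triples are balanced.

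**Definition 2.2.** Let $\mathcal D\subseteq\mathcal{CP}$. An *aggregation function* is a map $f:\mathcal D^N\to\mathcal{CP}$. It is:

- *independent* (of irrelevant alternatives) if the restriction of $f(\mathbf R)$ to each pair depends only on the restrictions of the $R_i$ to that pair;
- *weakly Paretian* if $x\succ_{R_i}y$ for all $i$ implies $x\succ_{f(\mathbf R)}y$;
- *Arrovian* if it is independent and weakly Paretian, and $x\succsim_{R_i}y$ for all $i$ implies $x\succsim_{f(\mathbf R)}y$;
- *dictatorial* if there is $k\in N$ such that $x\succ_{R_k}y$ always implies $x\succ_{f(\mathbf R)}y$;
- *anonymous* if it is invariant under permutations of the individuals.

In Section 4 the social preference need not belong to $\mathcal D$. The necessary conditions proved there therefore apply, in particular, to functions with values in $\mathcal D$.

For $u\in\mathbb R^N$ and $A\subseteq N$, the vector $u_A$ equals $u$ on $A$ and $0$ elsewhere. The vectors $u^+$, $u^-$, $|u|$ and the order $\le$ are defined coordinatewise, so that $u=u^+-u^-$. Two vectors are *disjoint* if their supports are disjoint. A vector is *strictly positive* if all its coordinates are positive. The $i$-th unit vector is $e_i$.

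## 3 Transitivity laws

A transitivity condition says which triples of degrees may occur. A *scale* is a set $H\subseteq[-1,1]$ with $H=-H$, $0\in H$ and $H\neq\{0\}$. We put $H_+=H\cap[0,1]$. Given $Z\subseteq H^3$, we borrow the notation of multivalued addition from the theory of hypergroups:
$$a\boxplus b=\{c\in H:(a,b,-c)\in Z\}.$$
This is the set of possible degrees of $x$ over $z$ when $x$ has degree $a$ over $y$ and $y$ has degree $b$ over $z$.

**Definition 3.1.** A *law* is a set $Z\subseteq H^3$ of balanced triples with the following properties.

- *Symmetry.* $Z$ contains every $(a,-a,0)$ with $a\in H$. It is invariant under permuting the entries and under changing all three signs.
- *Solvability.* For all $a,b\in H$, some element of $a\boxplus b$ has the same sign ($-1$, $0$ or $1$) as $a+b$.
- *Divisibility.* For each positive $a\in H$ there are positive degrees $t\cdot a\in H$, indexed by the real numbers $t>0$, with $1\cdot a=a$ and $(s+t)\cdot a\in(s\cdot a)\boxplus(t\cdot a)$.

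A set $\mathcal D\subseteq\mathcal{CP}$ *has law $Z$* if, at any three distinct alternatives, the set of triples of its members is $Z$.

The degrees $t\cdot a$ need not be distinct. If $a\in a\boxplus a$, they can all equal $a$. We assume neither continuity nor associativity of $\boxplus$.

For any law $Z$, the set $\mathcal D_Z$ of all complete preferences whose triples lie in $Z$ has law $Z$. Indeed, a preference on $\{x,y,z\}$ extends to $X$ by making every other alternative a copy of $z$.

Our first example is the model of [14]. For a t-norm $T$, let $\mathcal{LP}_T$ be the set of *linear* preferences, that is, complete preferences with $R(x,z)\ge T(R(x,y),R(y,z))$ for all $x,y,z$. Put $a\oplus b=1-T(1-a,1-b)$. Let $Z_T$ consist of the triples
$$(a,b,-c)\quad\text{with}\quad a,b\in[0,1],\quad\max\{a,b\}\le c\le a\oplus b,$$
together with their permutations and negatives.

**Lemma 3.2.** *For every t-norm $T$, the set $Z_T$ is a law on $[-1,1]$ and $\mathcal{LP}_T=\mathcal D_{Z_T}$. Moreover, for $a,b,c\in[-1,1]$:*

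- **(T1)** *$a\boxplus0=\{a\}$, and $a\in a\boxplus b$ if and only if $|b|\le|a|$.*
- **(T2)** *If $c\in a\boxplus b$, then $|c|\le|a|\oplus|b|$. If also $b\ge0$, then $c\ge a$.*
- **(T3)** *If $c\in a\boxplus b$ and $c\in a\boxplus b'$ with $b'<0<b$, then $c=a\ne0$.*

*Proof.* $T$-transitivity is equivalent to
$$\delta_R(x,z)^+\le\delta_R(x,y)^+\oplus\delta_R(y,z)^+\quad\text{for all }x,y,z,$$
and it implies that $\succsim_R$ is transitive. Suppose that $x\succsim_Ry\succsim_Rz$, with degrees $a=\delta_R(x,y)$, $b=\delta_R(y,z)$ and $c=\delta_R(x,z)$. The nontrivial inequalities on these alternatives are $c\le a\oplus b$, $a\le c$ and $b\le c$, as in [14, Example 3.5]. Hence $\mathcal{LP}_T=\mathcal D_{Z_T}$.

For $a,b\ge0$ we have $a\boxplus b=[\max\{a,b\},a\oplus b]$. By symmetry, this gives (T1) and the first part of (T2). Solvability and divisibility follow from (T1).

The second part of (T2) is clear unless $a,c<0$. In that case $-a\in(-c)\boxplus b$ gives $-a\ge-c$. For (T3), apply (T2) to $c\in a\boxplus b$ and to $-c\in(-a)\boxplus(-b')$, and note that $(0,b,0)$ is not balanced. ∎

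**Example 3.3.** (a) The balanced triples in $\{-1,0,1\}^3$ form a law. This is Arrow's model.

(b) A symmetric set of balanced triples that contains a law on the same scale is a law. Reading $(1+\delta_R)/2$ as a choice probability, weak, moderate and strong stochastic transitivity [7] give such sets, since all three contain $Z_{\min}$.

(c) Let $\oplus$ be a continuous t-conorm. Every symmetric set of balanced triples in $[-1,1]^3$ that contains $(a,b,-(a\oplus b))$ for all $a,b\in[0,1]$ is a law. Solvability follows from the intermediate value theorem.

For divisibility, put $t\cdot a=a$ if $a$ is idempotent. Otherwise, by the ordinal sum theorem [12], $a$ is interior to an interval $[e,e']$ on which
$$p\oplus q=\ell^{-1}(\min\{\ell(p)+\ell(q),\ell(e')\}),$$
where $\ell:[e,e']\to[0,\infty]$ is continuous and strictly increasing, with $\ell(e)=0$. Take $t\cdot a=\ell^{-1}(\min\{t\ell(a),\ell(e')\})$. This covers symmetric two-sided conditions of the kind in [17] whenever a continuous t-conorm lies between the bounds.

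(d) A law is *Fechnerian* if there is an odd increasing bijection $h:H\to\mathbb R$ with
$$Z=\{(a,b,c):h(a)+h(b)+h(c)=0\}.$$
Then $h(\delta_R(x,y))$ is a difference of utilities. The Bradley–Terry model is the case $H=(-1,1)$, $h=\operatorname{artanh}$.

Now fix a law and a choice of the degrees $t\cdot a$. Extend $t\cdot a$ to $\mathbb R\times H$ as an odd function of each variable. We apply $\boxplus$ and $t\cdot{}$ coordinatewise to vectors in $H^N$, and we put $V=H_+^N$. The following facts come directly from Definition 3.1.

- **(F1)** $w\in u\boxplus v$ if and only if $u\in w\boxplus(-v)$. If $u,v$ are disjoint, then $u+v\in u\boxplus v$.
- **(F2)** If $a,b\in V$, every $c\in a\boxplus b$ lies in $V$, and its support is the union of the supports of $a$ and $b$.
- **(F3)** If $u\le w$, then $w\in u\boxplus p$ for some $p\in V$ with $p_i>0$ wherever $u_i<w_i$.
- **(F4)** $(s+t)\cdot u\in(s\cdot u)\boxplus(t\cdot u)$ for all real $s,t$.

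**Definition 3.4.** In the following conditions, $a,b,c$ range over vectors of $V$ with $c\in a\boxplus b$.

- An *ideal* is a non-empty $J\subseteq V$ such that $c\in J$ if and only if $a,b\in J$.
- A function $g$ from an ideal to $[0,\infty]$ is *additive* if $g(0)=0$ and $g(c)=g(a)+g(b)$ on that ideal.
- A function $r$ from $V$ to a totally ordered set is *maxitive* if $r(c)=\max\{r(a),r(b)\}$.

Taking a single individual, we use the same terms on $H_+$.

**Lemma 3.5.** *Ideals are closed downwards. Additive and maxitive functions are nondecreasing. For $t>0$ they satisfy $g(t\cdot a)=t\,g(a)$ and $r(t\cdot a)=r(a)$, respectively.*

*Proof.* The first two claims follow from (F3). By (F4), the map $t\mapsto r(t\cdot a)$ is nondecreasing and has the same value at $t$ and $2t$, so it is constant. Applying this to the indicator of the complement of an ideal shows that ideals are closed under $t\cdot{}$. The map $t\mapsto g(t\cdot a)$ is then defined, nondecreasing and additive in the ordinary sense, so it equals $t\,g(a)$. ∎

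## 4 Aggregating complete preferences

In this section $\mathcal D$ is a set of preferences with law $Z$. We first reduce an Arrovian function to a single function of a vector of degrees.

**Definition 4.1.** A *decision rule* is an odd map $\sigma:H^N\to\{-1,0,1\}$ such that:

- **(A)** if $w\in u\boxplus v$ and $\sigma(u),\sigma(v)\ge0$, then $\sigma(w)=\max\{\sigma(u),\sigma(v)\}$;
- **(B)** $\sigma\ge0$ on $V$, and $\sigma=1$ on strictly positive vectors.

Write $(u,v,w)\in Z^N$ if $(u_i,v_i,w_i)\in Z$ for all $i$. For odd $\sigma$, condition (A) says exactly that $\sigma$ sends $Z^N$ to balanced triples. By (F3), every decision rule is nondecreasing.

**Proposition 4.2.** *For every Arrovian $f$ there is a decision rule $\sigma$ such that, for all profiles and all $x\neq y$,*
$$\operatorname{sign}\delta_{f(\mathbf R)}(x,y)=\sigma(u),\qquad\text{where }u=(\delta_{R_i}(x,y))_{i\in N}.$$
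*Every decision rule comes from an Arrovian function with crisp values.*

*Proof.* By independence, the left-hand side is a function $\sigma_{xy}(u)$ on $H^N$, with $\sigma_{yx}(-u)=-\sigma_{xy}(u)$. The Pareto conditions give (B) and $\sigma_{xy}(0)=0$.

Every $(u,v,w)\in Z^N$ is realized by a profile at any distinct $x,y,z$. Hence $(\sigma_{xy}(u),\sigma_{yz}(v),\sigma_{zx}(w))$ is balanced. The triples $(u,0,-u)$ and $(0,u,-u)$ give $\sigma_{xy}=\sigma_{xz}=\sigma_{yz}$. As $|X|\ge3$, all the functions $\sigma_{xy}$ coincide, and their common value is a decision rule.

For the converse, put $\delta_{f(\mathbf R)}(x,y)=\sigma(u)$. ∎

The vector $u^+$ is the support for $x$, and $u^-$ is the support for $y$. The next definition describes how they will be compared.

**Definition 4.3.** A *rank function* is a maxitive map $r$ from $V$ onto a totally ordered set, such that every strictly positive vector has rank above $\bot:=r(0)$. A rank $\gamma>\bot$ is *shared* if two disjoint vectors have rank $\gamma$, and *simple* otherwise.

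A *hierarchy* is a rank function together with, for each shared rank $\gamma$, an additive function
$$g_\gamma:\{a\in V:r(a)\le\gamma\}\to[0,\infty)$$
that is positive exactly on the vectors of rank $\gamma$.

An Arrovian function *follows* the hierarchy if its decision rule satisfies:

1. $\sigma(u)=1$ if $r(u^+)>r(u^-)$;
2. $\sigma(u)=1$ if $r(u^+)=r(u^-)=\gamma>\bot$ and $g_\gamma(u^+)>g_\gamma(u^-)$;
3. $\sigma(u)=0$ if $r(u^+)=r(u^-)=\bot$.

It is a *priority rule* if it follows a hierarchy without shared ranks.

Since $\sigma$ is odd, a hierarchy determines it except at exact ties $g_\gamma(u^+)=g_\gamma(u^-)>0$ in a shared rank. If $N$ is finite, then $g_\gamma(a)=\sum_i g_\gamma(a_ie_i)$, so a shared rank is a utilitarian committee. A simple rank is governed by an ultrafilter.

**Proposition 4.4.** *For each simple rank $\gamma$ there is an ultrafilter $\mathfrak U_\gamma$ on $N$ such that, for every $a$ of rank $\gamma$,*
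$$r(a_A)=\gamma\iff A\in\mathfrak U_\gamma.$$

*Proof.* We have $\gamma=\max\{r(a_A),r(a_{A^c})\}$, and by simplicity exactly one of the two ranks equals $\gamma$. Which one it is does not depend on $a$, because $a_A$ and $b_{A^c}$ are disjoint for any $b$. This defines a family $\mathfrak U_\gamma$ containing exactly one of $A$ and $A^c$ for each $A$. It is closed upwards because $r$ is nondecreasing. It is closed under finite intersections because $a_{A\cap B}=(a_A)_B$. ∎

We now fix a decision rule $\sigma$ and build its hierarchy. The model for the construction is the chain of convex subgroups of an ordered group, together with Hölder's theorem [8]. Those results cannot be applied here, since $\boxplus$ may be multivalued and non-associative.

Call an ideal $J$ *convex* if $u^-\in J$ and $u^+\notin J$ imply $\sigma(u)=1$.

**Proposition 4.5.** *The convex ideals are totally ordered by inclusion. Each $a\in V$ lies in a smallest one, $r(a)$. The map $r$ is a rank function, and conditions 1 and 3 of Definition 4.3 hold.*

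*Proof.* Suppose that $J,J'$ are convex ideals, $a\in J\setminus J'$ and $b\in J'\setminus J$. Let $A=\{i:a_i\ge b_i\}$. Since $a_{A^c}\le b$, we have $a_{A^c}\in J'$, and therefore $a_A\in J\setminus J'$. In the same way $b_{A^c}\in J'\setminus J$. For $u=a_A-b_{A^c}$, convexity of $J'$ gives $\sigma(u)=1$, while convexity of $J$ gives $\sigma(-u)=1$. This is impossible.

The set $V$ is a convex ideal, and intersections of convex ideals are convex ideals. So $r(a)$ exists. The map $r$ is maxitive, because an ideal contains $c\in a\boxplus b$ exactly when it contains $a$ and $b$.

By (A) and (B), the set $J_0=\{a\in V:\sigma(a)=0\}$ is a convex ideal. It is the smallest one, since every vector of $V$ outside a convex ideal has $\sigma=1$. Thus $\bot=J_0$, and strictly positive vectors have higher rank.

Condition 1 is the convexity of $r(u^-)$. Condition 3 follows from $u\in u^+\boxplus(-u^-)$. ∎

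The next proposition is the main step. It shows that two disjoint groups can share a rank only if their degrees can be measured on a common real scale.

**Proposition 4.6.** *For each shared rank $\gamma$ of this rank function, there is a function $g_\gamma$ as in Definition 4.3 for which condition 2 holds.*

*Proof.* Take disjoint vectors $a,b$ of rank $\gamma$, and a partition $N=A\cup B$ with $a=a_A$ and $b=b_B$. Write $H^A$ for the set of vectors vanishing outside $A$, and similarly $H^B$. As $\sigma$ is maxitive on $V$, Lemma 3.5 gives $\sigma(t\cdot a)=\sigma(t\cdot b)=1$ for $t>0$.

*Step 1: measuring each group against the other.* For $u\in H^A$, put
$$G(u)=\sup\{t\in\mathbb R:\sigma(u-t\cdot b)\ge0\}\in[-\infty,\infty].$$
If $s<t$, then $u-s\cdot b\in(u-t\cdot b)\boxplus((t-s)\cdot b)$. By (A),
$$\sigma(u-t\cdot b)=1\ \text{ for }t<G(u),\qquad\sigma(u-t\cdot b)=-1\ \text{ for }t>G(u).\tag{4.1}$$
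In particular, $G$ is odd. By (B), it is nonnegative on $V\cap H^A$. We claim that, for $u,v\in H^A$,
$$w\in u\boxplus v\implies G(w)=G(u)+G(v),\tag{4.2}$$
unless the right-hand side is $\infty-\infty$. Indeed, for $s<G(u)$ and $t<G(v)$ we have
$$w-(s+t)\cdot b\in(u-s\cdot b)\boxplus(v-t\cdot b),$$
so $G(w)\ge s+t$. This proves one inequality, and oddness gives the other. As in Lemma 3.5, it follows that $G(t\cdot a)=t\,G(a)$ for $t\ne0$.

Define $G'$ on $H^B$ in the same way, with $a$ in place of $b$. It has the corresponding properties.

*Step 2: $0<G(a)<\infty$.* Suppose that $G(a)=\infty$. Call $u\in H^A$ *large* if $G(u)=\infty$, and put
$$K=\{c\in V:\ G(c_A)<\infty,\ \text{and }\sigma(u-c_B)=1\text{ for every large }u\}.$$
Then $a\notin K$, while $b\in K$ by (4.1). We show that $K$ is a convex ideal, which contradicts $r(a)=r(b)$.

Let $c\in p\boxplus q$ with $p,q\in V$. By (4.2), $G(c_A)$ is finite exactly when $G(p_A)$ and $G(q_A)$ are. Let $u$ be large. Then $\frac12\cdot u$ is large by (4.2), and
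$$u-c_B\in(\tfrac12\cdot u-p_B)\boxplus(\tfrac12\cdot u-q_B),\qquad u-p_B\in(u-c_B)\boxplus q_B.$$
The first relation shows that $p,q\in K$ implies $c\in K$. The second, with its analogue for $q$, shows the converse. So $K$ is an ideal.

For convexity, let $p\in K$ and $q\in V\setminus K$ be disjoint. We need $\sigma(q-p)=1$.

- If $G(q_A)=\infty$, then $q_A-p_A$ is large. Since $p\in K$, we get $\sigma(q_A-p)=1$.
- Otherwise, there is a large $u$ with $\sigma(q_B-u)\ge0$. Choose $u'\in u\boxplus(-p_A)$. This vector is large, so $\sigma(u'-p_B)=1$. Since $q_B-p\in(q_B-u)\boxplus(u'-p_B)$, we get $\sigma(q_B-p)=1$.

In both cases $\sigma(q-p)=1$, because $\sigma$ is nondecreasing. This contradiction proves that $G(a)<\infty$.

By symmetry, $G'(b)<\infty$. If $G(a)=0$, then (4.1) gives $\sigma(t\cdot a-b)=-1$ for all $t>0$, so $G'(b)=\infty$. Hence $\kappa:=G(a)$ lies in $(0,\infty)$.

*Step 3: a common scale.* Define $g:V\to[0,\infty]$ by
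$$g(c)=G(c_A)+\kappa\,G'(c_B).$$
This function is additive, and $g(a)=\kappa$. We claim that, for every $u\in H^N$,
$$g(u^+)>g(u^-)\implies\sigma(u)=1.\tag{4.3}$$

Under the hypothesis, $g(u^-)$ is finite. By (4.2), $G(u_A)$ and $G'(u_B)$ exceed $-\infty$, and $G(u_A)+\kappa G'(u_B)>0$. Choose real numbers $s<G(u_A)$ and $t<G'(u_B)$ with $s+\kappa t>0$. Consider
$$v_1=u_A-s\cdot b,\qquad v_2=t\cdot a+s\cdot b,\qquad v_3=u_B-t\cdot a.$$
By (4.1) and its analogue for $G'$, all three vectors have $\sigma=1$. For $v_2$ this uses $-s<\kappa t=G(t\cdot a)$.

Choose $w\in u_A\boxplus(t\cdot a)$. Checking on $A$ and $B$ separately, we find that $w\in v_1\boxplus v_2$ and $u\in w\boxplus v_3$. Two applications of (A) prove (4.3).

*Step 4: the values of $g$.* By (4.3), the sets $\{g=0\}$ and $\{g<\infty\}$ are convex ideals. The second contains $a$, so $g$ is finite on vectors of rank at most $\gamma$. The first does not contain $a$, so it contains no vector of rank $\gamma$.

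Finally, let $r(c)<\gamma$. For $t>0$, both $t\cdot a$ and $t\cdot b$ have rank $\gamma$. Hence $\sigma(c_A-t\cdot b)=\sigma(c_B-t\cdot a)=-1$, and $g(c)=0$. The restriction of $g$ to the vectors of rank at most $\gamma$ is the required $g_\gamma$. ∎

Propositions 4.2, 4.5 and 4.6 together prove the main theorem.

**Theorem 4.7.** *Let $N$ be any society and $\mathcal D$ any set of preferences having a law. Every Arrovian function on $\mathcal D^N$ follows a hierarchy.*

In the crisp model, $a\in a\boxplus a$ rules out shared ranks, and the ultrafilter of the highest rank is the one found by Kirman and Sondermann. We next show that Theorem 4.7 omits no restriction on the hierarchy.

**Theorem 4.8.** *Every hierarchy is followed by an Arrovian function with crisp values.*

*Proof.* Well-order the set $\mathcal P(N)$ of coalitions, with $N$ first. The lexicographic order makes $\mathbb R^{\mathcal P(N)}$ a totally ordered group. For a shared rank $\gamma$ and $r(|u|)\le\gamma$, put
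$$m_\gamma(u)=\big(g_\gamma(u^+_A)-g_\gamma(u^-_A)\big)_{A\subseteq N}.$$
This element is nonzero exactly when $r(|u|)=\gamma$.

Given $u$, let $\gamma=r(|u|)$. If $\gamma=\bot$, put $\sigma(u)=0$. If $\gamma$ is simple, put $\sigma(u)=1$ or $-1$ according to whether $u^+$ or $u^-$ has rank $\gamma$. If $\gamma$ is shared, let $\sigma(u)$ be the sign of $m_\gamma(u)$. Then $\sigma$ is odd, and it satisfies (B) and conditions 1–3.

To check (A), take $(u,v,w)\in Z^N$ and let $\gamma$ be the highest rank among $|u|,|v|,|w|$. If $\gamma=\bot$, the three signs are zero. Otherwise, partition $N$ into finitely many sets according to the signs of $(u_i,v_i,w_i)$. On each part, after a permutation and possibly a change of sign, the restricted triple is $(a,b,-c)$ with $a,b\in V$ and $c\in a\boxplus b$.

If $\gamma$ is simple, take the part that belongs to $\mathfrak U_\gamma$. There $c$ and at least one of $a,b$ have rank $\gamma$. So two of $u,v,w$ receive opposite nonzero signs.

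If $\gamma$ is shared, additivity on the subsets of each part gives $m_\gamma(u)+m_\gamma(v)+m_\gamma(w)=0$. The three terms are not all zero, so one is positive and another is negative.

Thus $\sigma$ is a decision rule, and Proposition 4.2 applies. ∎

We turn to finite societies. A law is *Archimedean* if the only ideals of $H_+$ are $\{0\}$ and $H_+$. A *cardinal scale* is an additive function $H_+\to[0,\infty]$ that takes some value in $(0,\infty)$.

**Theorem 4.9.** *Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal D$ have law $Z$.*

*(a) Some Arrovian function is not a priority rule if and only if $Z$ has a cardinal scale. There is no cardinal scale if $s\boxplus s$ has more than one element for every $s\in H\cap(0,1)$.*

*(b) Some Arrovian function is anonymous if and only if $Z$ is Fechnerian. In that case, with $h$ as in Example 3.3(d), every Arrovian function has weights $\omega_i\ge0$, not all zero, such that*
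$$\sum_i\omega_i\,h(\delta_{R_i}(x,y))>0\implies x\succ_{f(\mathbf R)}y.$$
*The weights of an anonymous function are equal.*

*(c) Every Arrovian function is dictatorial if and only if $Z$ is Archimedean and not Fechnerian.*

*Proof.* Given a hierarchy, write $r_i(s)=r(se_i)$, so that $r(a)=\max_ir_i(a_i)$. For a shared rank $\gamma$, put $h_{\gamma,i}(s)=g_\gamma(se_i)$ if $r_i(s)\le\gamma$, and $h_{\gamma,i}(s)=\infty$ otherwise. This function is additive, and it is a cardinal scale whenever $r_i$ takes the value $\gamma$. We use three observations.

(i) By Lemma 3.5, a cardinal scale takes every positive real value. Being nondecreasing on a set of real numbers, it takes only countably many values more than once.

(ii) If a cardinal scale $h$ is finite and positive on all positive degrees, then $Z$ is Fechnerian. Indeed, $h$ is strictly increasing by (F3), so its odd extension is a bijection onto $\mathbb R$. By additivity, $h(a)+h(b)+h(c)=0$ on $Z$. By solvability, every triple satisfying this equation lies in $Z$.

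(iii) Suppose that $Z$ is Archimedean. The sets $\{s:r_i(s)\le\gamma\}$ are ideals, so each $r_i$ is constant on positive degrees. Let $\gamma$ be the highest rank. If it is simple, it belongs to one individual, who is a dictator. If it is shared, $Z$ is Fechnerian by (ii).

*Part (a).* By Theorem 4.7, a function that is not a priority rule follows a hierarchy with a shared rank. This gives a cardinal scale.

Conversely, let $h$ be a cardinal scale. Put $r_i(0)=0$ and, for $s>0$,
$$r_i(s)=\begin{cases}i&\text{if }h(s)=0,\\ n+1&\text{if }0<h(s)<\infty,\\ n+1+i&\text{if }h(s)=\infty.\end{cases}$$
With $r(a)=\max_i r_i(a_i)$ and $g_{n+1}(a)=\sum_ih(a_i)$, this is a hierarchy. Take a function that follows it, and a degree $s$ with $0<h(s)<\infty$. The vectors $(2\cdot s)e_1-se_2$ and $se_1-(2\cdot s)e_2$ receive opposite nonzero signs. By Lemma 3.5, a priority rule would give them the same sign.

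For the last claim of (a), observe that $h$ has the value $2t\,h(s)$ on all of $(t\cdot s)\boxplus(t\cdot s)$, and that $t\cdot s=1$ for at most one $t$. Under the stated condition, $h$ would take uncountably many values more than once, contrary to (i).

*Part (b).* Let $f$ be anonymous and Arrovian, and fix a hierarchy that it follows. For each positive degree $s$, the numbers $\sigma(se_i)$ are equal and their maximum is $\sigma(s,\dots,s)=1$. Anonymity and oddness also give
$$\sigma(se_i-se_j)=0.\tag{4.4}$$
Hence $\gamma=r_1(s)=r_2(s)$ is shared, and $h=h_{\gamma,1}$ is a cardinal scale.

Suppose that $h(p)=0$ for some $p>0$. By (i), there is $c>0$ that is the only point with value $h(c)$. Then $c\boxplus p=\{c\}$. So $v=ce_1-ce_2$ satisfies $v\in v\boxplus pe_1$. Since $\sigma(v)=0$ and $\sigma(pe_1)=1$, this contradicts (A).

Thus $r_1(p)\ge r_1(s)$ for all positive $p$ and $s$. So $r_1$ is constant on positive degrees, and (ii) shows that $Z$ is Fechnerian.

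Conversely, let $Z$ be Fechnerian with function $h$. Then
$$\delta_{f(\mathbf R)}(x,y)=h^{-1}\Big(\frac1n\sum_ih(\delta_{R_i}(x,y))\Big)$$
defines an anonymous Arrovian function with values in $\mathcal D_Z$.

A Fechnerian law is Archimedean, so (iii) applies to any Arrovian function. If the highest rank $\gamma$ is simple, give all the weight to the dictator. If it is shared, each $h_{\gamma,i}\circ h^{-1}$ is finite, nondecreasing and additive on $[0,\infty)$. Hence $h_{\gamma,i}=\omega_ih$, and Definition 4.3 gives the implication. Under anonymity, (4.4) forces equal weights.

*Part (c).* Observation (iii) gives sufficiency. If $Z$ is Fechnerian, the mean above is not dictatorial. If $J$ is an ideal other than $\{0\}$ and $H_+$, define
$$r(a)=\begin{cases}2&\text{if }a_2\notin J,\\ 1&\text{if }a_2\in J\text{ and }a_1>0,\\ 0&\text{otherwise.}\end{cases}$$
This rank function has no shared ranks. In the resulting priority rule, individual 2 overrules everybody when her degree lies outside $J$. Otherwise, a strict preference of individual 1 overrules everybody. So there is no dictator. ∎

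The weighted utilitarian conclusion for a Fechnerian law is classical (see [3, 10, 16]). The new part of (b) is that no other law admits an anonymous function.

**Corollary 4.10.** *Let $N$ be finite. If the law of $\mathcal D$ strictly contains a Fechnerian law on the same scale, every Arrovian function is dictatorial.*

*Proof.* The case of one individual is trivial. An ideal for the larger law is an ideal for the smaller one, so the larger law is Archimedean. It is not Fechnerian, because some $a\boxplus b$ has at least two elements. Apply Theorem 4.9(c). ∎

## 5 Aggregating linear preferences

We now fix an arbitrary t-norm $T$ and require the social preference to lie in $\mathcal{LP}_T$. Here $H=[-1,1]$, and $\oplus$ acts coordinatewise on $V=[0,1]^N$.

Since $a\in a\boxplus a$, every finite additive function is zero. Thus hierarchies have no shared ranks, and each hierarchy determines its decision rule. We write $\mathfrak U_a$ for $\mathfrak U_{r(a)}$ when $r(a)>\bot$.

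**Theorem 5.1.** *For every society $N$, the Arrovian functions $f:\mathcal{LP}_T^N\to\mathcal{LP}_T$ are exactly those of the form*
$$\delta_{f(\mathbf R)}(x,y)=\sigma(u)\,\rho(|u|),\qquad u=(\delta_{R_i}(x,y))_{i\in N},$$
*where $\sigma$ is the decision rule of a rank function $r$ without shared ranks, and $\rho:V\to[0,1]$ satisfies:*

- **(D1)** *$\rho(a)=0$ if and only if $r(a)=\bot$;*
- **(D2)** *$\rho(a\oplus b)\le\rho(a)\oplus\rho(b)$;*
- **(D3)** *$\rho(a)\ge\rho(b)$ if $r(a)\ge r(b)>\bot$ and $\{i:a_i\ge b_i\}\in\mathfrak U_a$;*
- **(D4)** *$\rho(a\oplus b)=\rho(a)$ if $r(a)>r(b)>\bot$ and $\mathfrak U_a\ne\mathfrak U_b$.*

*Proof.* Note that (D1) and (D3) make $\rho$ nondecreasing.

*Necessity.* Theorem 4.7 provides $r$. Write $F_{xy}(u)$ for the social signed degree. Since $F_{xy}(0)=0$ and $s\boxplus0=\{s\}$, the argument of Proposition 4.2 shows that all the $F_{xy}$ equal one odd function $F$. It satisfies
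$$w\in u\boxplus v\implies F(w)\in F(u)\boxplus F(v).\tag{5.1}$$
If $|v|\le|u|$, then $u\in u\boxplus v$, and (T1) gives $|F(v)|\le|F(u)|$. Hence $F(u)=\sigma(u)\rho(|u|)$, where $\rho$ is the restriction of $F$ to $V$. Condition (D1) is clear, and (D2) follows from $a\oplus b\in a\boxplus b$.

For (D3), let $A=\{i:a_i\ge b_i\}$ and $v=a_A-b_{A^c}$. The vector $a_A$ has rank $r(a)$. The disjoint vector $b_{A^c}$ has rank at most $r(a)$, and hence strictly less. So $F(v)>0$. By (T1) and symmetry, $a\in b\boxplus v$. Now (5.1) and (T2) give $\rho(a)\ge\rho(b)$.

For (D4), take $A\in\mathfrak U_a\setminus\mathfrak U_b$ and $v=b_A-b_{A^c}$. Then $F(v)<0$. Choose $w\in a\boxplus v$ equal to $a\oplus b$ on $A$. Since $a_A\le w^+$ and $|w|\le a\oplus b$, we have $r(|w|)=r(a)$ and $\sigma(w)=1$. By (D3), $F(w)\ge\rho(a\oplus b)$. On the other hand, $a\in w\boxplus(-v)$ gives $\rho(a)\ge F(w)$. Monotonicity of $\rho$ yields (D4).

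*Sufficiency.* Put $F(u)=\sigma(u)\rho(|u|)$. Independence and the Pareto conditions are immediate. It remains to show that $F$ sends each $(u,v,w)\in Z_T^N$ into $Z_T$.

Let $\gamma$ be the highest rank among $|u|,|v|,|w|$. We may assume that $\gamma>\bot$. As in Theorem 4.8, after a permutation and possibly a change of sign, there is $C\in\mathfrak U_\gamma$ on which $u,v\ge0\ge w$, and both $|u|$ and $|w|$ have rank $\gamma$. Thus $\sigma(u)=1$ and $\sigma(w)=-1$.

Put $p=\rho(|u|)$, $q=\rho(|v|)$ and $s=\rho(|w|)$. On $C$ we have $|w|\ge|u|,|v|$, and everywhere $|w|\le|u|\oplus|v|$. By (D1)–(D3),
$$\max\{p,q\}\le s\le\rho(|u|\oplus|v|)\le p\oplus q.$$
If $\sigma(v)\ge0$, the social triple is $(p,q,-s)$, which lies in $Z_T$.

If $\sigma(v)=-1$, the coalition $\{i:v_i<0\}$ belongs to $\mathfrak U_{|v|}$ and is disjoint from $C$. Hence $\mathfrak U_{|v|}\ne\mathfrak U_\gamma$, and so $r(|v|)<\gamma$. Now (D4) gives $s=p$. The social triple is $(p,-q,-p)$ with $q\le p$, which lies in $Z_T$ by (T1). ∎

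The axioms in [14] do not require unanimous weak preferences to be respected. The next theorem shows that this makes no difference on pairs where all preferences are strict. Its first step reproves the neutrality statement [14, Proposition 4.1].

**Theorem 5.2.** *Let $f:\mathcal{LP}_T^N\to\mathcal{LP}_T$ be independent and weakly Paretian. There is an Arrovian $f^*:\mathcal{LP}_T^N\to\mathcal{LP}_T$ such that $f(\mathbf R)$ and $f^*(\mathbf R)$ agree on every pair on which no individual is indifferent.*

*Proof.* Call a vector *strict* if it has no zero coordinate, and write $F_{xy}(u)$ for the social signed degree.

Let $u$ be strict. It belongs to both $u\boxplus|u|$ and $u\boxplus(-|u|)$, and the weak Pareto condition gives $F_{yz}(-|u|)<0<F_{yz}(|u|)$. By (T3), $F_{xz}(u)=F_{xy}(u)\ne0$. Likewise $F_{xz}(u)=F_{yz}(u)$. So on strict vectors there is a common odd function $F$. It never vanishes and satisfies (5.1).

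As before, $|F(u)|$ depends only on $|u|$. Moreover, $F$ is nondecreasing. Indeed, if $u\le w$ are strict, then $w\in u\boxplus p$ for some strictly positive $p$, by (F3) and (T1). Then (5.1) and (T2) give $F(u)\le F(w)$.

For any $u$ and any strictly positive $\varepsilon\in V$, let $u^\varepsilon$ and $u_\varepsilon$ be obtained by replacing each zero coordinate $u_i$ by $\varepsilon_i$ and by $-\varepsilon_i$, respectively. Then $F(u_\varepsilon)\le F(u^\varepsilon)$, and the two numbers have the same absolute value. There are two cases.

- They are equal for some $\varepsilon$. By monotonicity, they keep the same value for all smaller $\varepsilon$. Since any two choices of $\varepsilon$ have a common strictly positive lower bound, this value is well defined. Call it $F^*(u)$.
- They satisfy $F(u_\varepsilon)<0<F(u^\varepsilon)$ for every $\varepsilon$. Put $F^*(u)=0$.

The function $F^*$ is odd, extends $F$ and is nonnegative on $V$. We show that it sends each $(u,v,w)\in Z_T^N$ into $Z_T$.

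Choose $\varepsilon$ small enough to compute $F^*$ at all three vectors, and with $\varepsilon_i$ at most every nonzero number among $|u_i|,|v_i|,|w_i|$. Fill in the zeros of each vector by $\varepsilon$ or by $-\varepsilon$, without using the same sign for all three. By (T1), the resulting triple is still in $Z_T^N$.

If the three values of $F^*$ are nonzero, any such filling proves the claim. If only $F^*(v)$ is zero, apply (T3) to the images of $(u^\varepsilon,v^\varepsilon,w_\varepsilon)$ and $(u^\varepsilon,v_\varepsilon,w_\varepsilon)$. This gives $F^*(w)=-F^*(u)$. If $F^*(u)=F^*(v)=0$, the fillings $(u^\varepsilon,v^\varepsilon,w_\varepsilon)$ and $(u_\varepsilon,v_\varepsilon,w^\varepsilon)$ give $F(w_\varepsilon)<0<F(w^\varepsilon)$, so $F^*(w)=0$.

By symmetry, these are all the cases. Thus $F^*$ defines the required function. ∎

For a finite society and a continuous t-norm, Theorem 5.1 takes the form of an auction. Each degree is converted into a bid, a highest bidder decides, and that bid becomes the social degree.

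**Corollary 5.3.** *Let $N$ be finite and $T$ continuous. Choose a totally ordered set $\Gamma$ with least element $\bot$, and nondecreasing maps $r_i:[0,1]\to\Gamma$ and $\varphi_i:[0,1]\to[0,1]$ such that:*

1. *$r_i(0)=\bot$ and $r_i(s\oplus s)=r_i(s)$, and some $r_i$ exceeds $\bot$ on all of $(0,1]$;*
2. *$r_i(s)=r_j(t)>\bot$ only if $i=j$;*
3. *$\varphi_i(s\oplus t)\le\varphi_i(s)\oplus\varphi_i(t)$, and $\varphi_i(s)=0$ exactly when $r_i(s)=\bot$;*
4. *$r_i(s)>r_j(t)$ implies $\varphi_i(s)\ge\varphi_j(t)$.*

*For $u=(\delta_{R_i}(x,y))_{i\in N}$, let $k$ maximize $r_k(|u_k|)$, and put*
$$\delta_{f(\mathbf R)}(x,y)=\operatorname{sign}(u_k)\,\varphi_k(|u_k|).$$
*The functions so obtained are exactly the Arrovian functions $\mathcal{LP}_T^N\to\mathcal{LP}_T$.*

*Proof.* Given $r$ and $\rho$ from Theorem 5.1, put $r_i(s)=r(se_i)$ and $\varphi_i(s)=\rho(se_i)$. Conditions 1 and 2 hold because $r$ is a rank function without shared ranks. Conditions 3 and 4 follow from (D1)–(D3). If $r(a)=r_k(a_k)>\bot$, then $\mathfrak U_a$ is the principal ultrafilter at $k$, and (D3) gives $\rho(a)=\varphi_k(a_k)$.

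Conversely, put $r(a)=\max_ir_i(a_i)$ and $\rho(a)=\max_i\varphi_i(a_i)$. By conditions 1 and 2, $r$ is a rank function without shared ranks. By conditions 2–4, $\rho(a)=\varphi_k(a_k)$ whenever $r(a)=r_k(a_k)$, and (D1)–(D3) follow.

For (D4), let $r(a)=r_k(a_k)>r(b)$. All the sums $b_k\oplus\dots\oplus b_k$ have the same rank as $b_k$, so they are smaller than $a_k$. By continuity, their supremum $e\le a_k$ satisfies $e\oplus b_k=e$, and $a_k=e\oplus d$ for some $d$. Hence $a_k\oplus b_k=a_k$, and $\rho(a\oplus b)=\rho(a)$. ∎

**Example 5.4.** Let $N=\{1,2\}$.

For $T=\min$, take $\varphi_i(s)=s$, and $r_i(s)=(s,i)$ for $s>0$, ordered lexicographically. On each pair, society copies the individual with the more intense preference. Individual 2 prevails when the intensities are equal.

For the product t-norm, take $r_1(s)=1$ for $s>0$ and $r_2(1)=2$, with all other ranks equal to $\bot=0$. Let $\varphi_1(s)=s$, and let $\varphi_2$ be the indicator of $\{1\}$. Society copies individual 2 on the pairs where her signed degree is $\pm1$, and individual 1 on all the others.

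Neither function is dictatorial. Both copy some individual on every pair, so both are also strongly Paretian in the sense of [14]. Therefore Proposition 4.2, Theorem 4.9 and Corollary 4.11 of [14] do not hold as stated for these t-norms. The proof of that proposition applies independence to a pair after its degrees have been changed.

## 6 Conclusions

For the laws of Definition 3.1, Theorems 4.7 and 4.8 show how an Arrovian function can use degrees to rank alternatives. Apart from breaking exact ties, it can use them to decide who has priority, or it can add them within a committee. The crisp ultrafilter theorem and the utilitarian theorem are the two extreme cases.

In a finite society, committees require an exact cardinal scale on some range of degrees, and anonymity requires one on the whole range. Transitivity defined by a t-norm never provides such a scale. It can allow non-dictatorial functions, but these are priority rules, and Theorem 5.1 lists all of them with their degrees.

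## 7 Future Research

Three questions remain outside our results. We have not classified the ways of breaking exact ties within a shared rank, nor the social degrees for laws other than $Z_T$. Proposition 4.6 uses divisibility, and it would be useful to know what replaces it on scales that cannot be subdivided. Finally, our arguments need a total preorder behind the social preference. A structure theorem for non-complete preferences may require partially ordered ranks.
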